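\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\dH}{d_{\mathcal{H}^m}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{\textbf{Remark}}

\begin{document}

\title[The Noisy 1-Bit RIP Threshold]{Noisy 1-Bit Embeddings Have \\ a Sharp Restricted Isometry Threshold}
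\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spencer showed that on the order of $\delta^{-2}s\log(n/s)$ Gaussian 1-bit measurements embed the $s$-sparse unit vectors with distortion $\delta$, at any level $\sigma$ of white noise before quantization. We lower this order by a factor of $1+\sigma$, and show that for $\sigma\geq1$ no sensing matrix lowers it further. When $s$ and $n/s$ tend to infinity, we find the restricted isometry constant of the Gaussian embedding up to a factor $1+o(1)$. For small distortion the result is a sharp threshold at $\Lambda(\sigma)\delta^{-2}s\log(n/s)$ measurements, where $\Lambda(0)=1$ and $\Lambda(\sigma)<1$ for every $\sigma>0$.
\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing, a signal $x\in\R^n$ is observed through the measurements $Ax$, where the sensing matrix $A\in\R^{m\times n}$ has far fewer rows than columns. The signal is usually assumed to be \textit{$s$-sparse}, meaning that at most $s$ of its coordinates are nonzero. Stable recovery is possible when $A$ nearly preserves distances between sparse vectors, a condition known as the \textit{Restricted Isometry Property} (RIP); see \cite{FR}. We ask exactly how many measurements this condition requires when each one is perturbed by noise and then reduced to its sign.

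\subsection{Noisy 1-Bit Sensing}
Sensing from signs alone goes back to Boufounos--Baraniuk \cite{BB}. Write $\Sp^{n-1}_s$ for the $s$-sparse unit vectors, and equip $\mathcal{H}^m=\{\pm1\}^m$ with the metric $\dH$ that records the fraction of coordinates in which two points differ. Given $\sigma\geq0$ and noise $\eta\sim\mathcal{N}(\mathbf{0},\sigma^2I_m)$ independent of $A$, the map we study is
\[
\Phi^\eta_A:\Sp^{n-1}_s\to\mathcal{H}^m,\qquad \Phi^\eta_Ax=\sgn(Ax+\eta),
\]
with $\sgn(0)=-1$. Call $A$ \textit{standard Gaussian} if its entries are independent $\mathcal{N}(0,1)$ variables. For such $A$, the mean of $\dH(\Phi^\eta_Ax,\Phi^\eta_Ay)$ is the metric
\begin{equation}\label{E:dsigma}
d^\sigma(x,y)=\tfrac1\pi\arccos\left(\tfrac{\avg{x,y}+\sigma^2}{1+\sigma^2}\right)=\tfrac2\pi\arcsin\left(\tfrac{\|x-y\|_2}{2\sqrt{1+\sigma^2}}\right)
\end{equation}
of \cite{Spencer}. The \textit{RIP constant} of the map is
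\[
\delta_s:=\sup_{x,y\in\Sp_s^{n-1}}\left|\dH(\Phi^\eta_Ax,\Phi^\eta_Ay)-d^\sigma(x,y)\right|,
\]
and $\Phi_A^\eta$ has the \textit{$(s,\delta,\sigma)$-RIP} if $\delta_s\leq\delta$. We write $\lesssim$ for an inequality that holds up to an absolute constant, and $\asymp$ when it holds in both directions.

Spencer \cite{Spencer} proved that a standard Gaussian matrix gives the $(s,\delta,\sigma)$-RIP with probability at least $1-\varepsilon$ once
\begin{equation}\label{E:spencer}
m\gtrsim\delta^{-2}\left[\log(2/\varepsilon)+s\log(en/s)\right].
\end{equation}
(We have inserted the factor $e$, which is needed when $s$ is close to $n$.) The case $\sigma=0$ is due to Bilyk--Lacey \cite{BL} and Oymak--Recht \cite{OR}. It followed the explicit bound $m\geq2\delta^{-2}[s\log n+2s\log(35/\delta)+\log(2/\varepsilon)]$ of Jacques--Laska--Boufounos--Baraniuk \cite{JLBB}.

Much of the later work treats general signal sets, a subject begun in \cite{PV}. Dirksen--Mendelson--Stollenwerk \cite{DMS} handle uniformly distributed noise, and Dirksen--Strachan \cite{DS} use Gaussian noise to disprove a conjecture on tessellations of the sphere. Expressed in terms of the error in Hamming distance, the sufficient conditions in these papers still require $\delta^{-2}$ times an entropy. The closest sharp result we know is that of Bah--Kagy--Smith \cite{BKS}, who locate the phase transition for finitely many orthogonal vectors without noise.

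\section{Outline and Main Results}\label{S:main}

Noise shrinks the sphere. Its diameter in the metric $d^\sigma$ is
\[
D_\sigma:=d^\sigma(x,-x)=\tfrac2\pi\arcsin\tfrac{1}{\sqrt{1+\sigma^2}}\asymp\tfrac1{1+\sigma}.
\]
A constant map has distortion $D_\sigma$, so the range of interest is $\delta<D_\sigma$. In that range our first result, proved in Section~\ref{S:VC}, improves \eqref{E:spencer} by a factor of order $1+\sigma$. General relative error bounds for $VC$ classes \cite{LLS} give this gain only up to a factor $\log(2+\sigma)$.

\begin{thm}\label{T:order}
Let $A$ be standard Gaussian, $\sigma\geq0$, $1\leq s\leq n$ and $0<\varepsilon,\delta<1$. If
\[
m\gtrsim(D_\sigma+\delta)\,\delta^{-2}\left[\log(2/\varepsilon)+s\log(en/s)\right],
\]
then the $(s,\delta,\sigma)$-RIP holds for $\Phi_A^\eta$ with probability at least $1-\varepsilon$.
\end{thm}

The exact size of $\delta_s$ is given by a variational problem in four dimensions. Let $P$ be the standard Gaussian measure on $\R^4$, with coordinates $(\xi,z_0,z_1,z_2)$. For $a,b\in[-1,1]$ define the \textit{model wedge}
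\[
W(a,b):=\left\{\sgn\big(\sigma\xi+az_0+\sqrt{1-a^2}\,z_1\big)\neq\sgn\big(\sigma\xi+bz_0+\sqrt{1-b^2}\,z_2\big)\right\}.
\]
Its measure under $P$ is $d^\sigma(x,y)$ for any unit vectors with $\avg{x,y}=ab$. We write $\KL(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ for relative entropy.

\begin{defn}\label{D:Delta}
A probability $Q$ on $\R^4$ is \emph{admissible} if $\xi$ is standard Gaussian under $Q$. For $J\subset\{0,1,2\}$, let $K_J=K_J(Q)$ be the relative entropy of the law of $(\xi,(z_i)_{i\in J})$ under $Q$ with respect to its law under $P$. The \emph{cost} of $Q$ is
\[
\cK(Q):=\max\left\{K_{01},\ K_{02},\ \tfrac12(K_0+K_{012})\right\}.
\]
For $\kappa>0$, set
\[
\Delta_\sigma(\kappa):=\sup\left\{|Q(W(a,b))-P(W(a,b))|:\ a,b\in[-1,1],\ Q\text{ admissible},\ \cK(Q)\leq\kappa\right\}.
\]
\end{defn}

Informally, $\xi$ is the noise, $z_0$ comes from the columns of $A$ that two signals share, and $z_1,z_2$ come from their other columns. Each free choice of a column buys $\log(n/s)$ units of entropy, and each signal has $s$ choices. Shared columns are charged to both signals, while the noise cannot be chosen at all. The following theorem is our main result; it is proved in Section~\ref{S:exact}.

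\begin{thm}\label{T:exact}
Let $A$ be standard Gaussian. Suppose that $s\to\infty$ and $n/s\to\infty$, and that $m$ and $\sigma\geq0$ vary in any way for which
\[
\kappa:=\frac{s\log(n/s)}{m}=O(D_\sigma).
\]
For each fixed $\theta\in(0,1)$ there is $c>0$ such that eventually, with probability at least $1-e^{-cs\log(n/s)}$,
\[
(1-\theta)\,\Delta_\sigma(\kappa)\leq\delta_s\leq(1+\theta)\,\Delta_\sigma(\kappa).
\]
\end{thm}

We will see that $\Delta_\sigma(\kappa)$ has order $\sqrt{D_\sigma\kappa}$, so the theorem covers all distortions up to the order of the diameter. For small distortion the optimization over $Q$ can be carried out. If $f$ is a function on $\R^4$, let $Pf$ be its integral and $f_J$ its conditional expectation under $P$ given $(\xi,(z_i)_{i\in J})$. Take $f=1_{W(a,b)}$ and form the Hoeffding components
\begin{equation}\label{E:h}
h_0=f_0-f_\emptyset,\quad h_1=f_{01}-f_0,\quad h_2=f_{02}-f_0,\quad h_3=f-f_{01}-f_{02}+f_0.
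\end{equation}
With $v_i=Ph_i^2$, define
\begin{equation}\label{E:Lambda}
V(a,b):=v_0+\max_{0\leq t\leq1}\left(\sqrt{v_1+tv_3}+\sqrt{v_2+(1-t)v_3}\right)^2,\qquad\Lambda(\sigma):=2\sup_{a,b}V(a,b).
\end{equation}

\begin{cor}\label{T:threshold}
Let $A$ be standard Gaussian, and suppose $s\to\infty$, $n/s\to\infty$ and $\delta/D_\sigma\to0$. Put
\[
m_*:=\Lambda(\sigma)\,\delta^{-2}s\log(n/s)
\]
and fix $\theta\in(0,1)$. The probability that $\Phi_A^\eta$ has the $(s,\delta,\sigma)$-RIP tends to one if $m\geq(1+\theta)m_*$, and to zero if $m\leq(1-\theta)m_*$. Moreover,
\begin{equation}\label{E:Lbounds}
D_\sigma\leq\Lambda(\sigma)\leq4D_\sigma,\qquad\Lambda(0)=1,\qquad\Lambda(\sigma)<1\ \text{ for }\sigma>0.
\end{equation}
\end{cor}

\begin{rem*}
No relation is imposed between the rates of the three limits. Without noise, the threshold is exactly $\delta^{-2}s\log(n/s)$. For $\sigma\leq1$ there are still pairs at distance $1/2$, so a union bound over pairs of supports suggests the same constant $1$. By \eqref{E:Lbounds}, that guess is too large as soon as $\sigma>0$.
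\end{rem*}

In Section~\ref{S:any} we turn to arbitrary matrices. Without noise, Gaussian matrices are not always optimal: for fixed $n$, well chosen hyperplanes need only $\delta^{-2+2/n}$ measurements, up to logarithms \cite{BL2}. Noise rules out such a gain. Unlike the lower bounds for oblivious embeddings in \cite{YCP,DMS}, the next result allows the matrix to be designed for the signal set.

\begin{thm}\label{T:any}
There is an absolute $c>0$ with the following property. Let $n\geq2$, $1\leq s\leq n$, $\sigma>0$, $\gamma=\sigma/(1+\sigma^2)$, $0<\delta\leq c\gamma$ and $0<\varepsilon\leq1/4$. Let $A\in\R^{m\times n}$ be any matrix, either deterministic or random and independent of $\eta$. If $\Phi_A^\eta$ has the $(s,\delta,\sigma)$-RIP with probability at least $1-\varepsilon$, then
\[
m\geq c\,\gamma\,\delta^{-2}\left[\log(2/\varepsilon)+s\log(en/s)\right].
\]
\end{thm}

For $\sigma\geq1$ we have $\gamma\asymp D_\sigma$, so Theorem~\ref{T:order} is then optimal among all matrices, jointly in $n,s,\delta,\sigma$ and $\varepsilon$. For $\sigma<1$ the two bounds differ by a factor of order $\sigma$, and we do not determine the best matrix there.

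\section{A VC Estimate for Noisy Wedges}\label{S:VC}

In this section and the next, $A$ is standard Gaussian with rows $g_k$, and $\eta_k=\sigma\xi_k$ with $\xi_k$ standard Gaussian. From now on $D=D_\sigma$. For unit vectors $x,y$, the \textit{wedge} $W_{x,y}$ is the set of $(g,\xi)\in\R^{n+1}$ at which $\avg{g,x}+\sigma\xi$ and $\avg{g,y}+\sigma\xi$ have different signs. Its Gaussian measure is $d^\sigma(x,y)$, and convexity of the arcsine in \eqref{E:dsigma} gives
\begin{equation}\label{E:lip}
d^\sigma(x,y)\leq\tfrac12D\|x-y\|_2.
\end{equation}
We work with the unnormalized process
\[
X(x,y):=\sum_{k=1}^m\left(1_{W_{x,y}}(g_k,\xi_k)-d^\sigma(x,y)\right),\qquad Z:=\sup_{x,y\in\Sp^{n-1}_s}|X(x,y)|=m\delta_s.
\]
For $T\subset[n]$, let $\Sp^T$ be the set of unit vectors supported in $T$, and put $Z_T:=\sup_{x,y\in\Sp^T}|X(x,y)|$.

Almost surely the $m$ hyperplanes are in general position relative to every $\Sp^T$. Each point of $\Sp^T$ then lies in the closure of a relatively open set of points with the same signs. Our suprema may therefore be taken over fixed countable sets.

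\subsection{Deviation Inequalities}
Let $\phi(\lambda)=e^\lambda-1-\lambda$. For a centered random variable $Y$, write $Y\in\cB(v)$ if $\log\E e^{\lambda Y}\leq v\phi(\lambda)$ for all $\lambda\geq0$. We use Talagrand's inequality in the forms due to Bousquet \cite[Theorem 12.5]{BLM} and Klein--Rio \cite{KR}.

\begin{thm}\label{T:bousquet}
Let $U_1,\dots,U_m$ be independent and identically distributed. Let $\mathcal{F}$ be a countable class of functions with $|f|\leq1$, $\E f(U_1)=0$ and $\E f(U_1)^2\leq w$. Put $Y=\sup_{f\in\mathcal{F}}\sum_kf(U_k)$ and $v=mw+2\E Y$. Then $Y-\E Y\in\cB(v)$, and for $t>0$,
\[
\prb(|Y-\E Y|\geq t)\leq2\exp\left(-\tfrac{t^2}{2v+2t}\right).
\]
\end{thm}

For a single function this is Bennett's inequality. We record three standard consequences of membership in $\cB(v)$.

\begin{lm}\label{T:three}
Let $Y,Y_1,\dots,Y_N\in\cB(v)$, and for $u\geq0$ set
\[
b_v(u):=\inf_{\lambda>0}\frac{u+v\phi(\lambda)}{\lambda}\leq\sqrt{2vu}+\frac u3.
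\]
Then $\prb(Y>b_v(u))\leq e^{-u}$ and $\E\max_iY_i\leq b_v(\log N)$. If $\prb'$ is another probability, then $\E'Y\leq b_v(\KL(\prb'\|\prb))$.
\end{lm}
\begin{proof}
The bound on $b_v$ follows from $\phi(\lambda)\leq\lambda^2/(2-2\lambda/3)$ for $0<\lambda<3$. The three claims follow, in order, from Markov's inequality, Jensen's inequality, and the entropy inequality $\lambda\E'Y\leq\KL(\prb'\|\prb)+\log\E e^{\lambda Y}$.
\end{proof}

\subsection{The Estimate on One Support}
To avoid a logarithmic loss in $\sigma$, we sort the measurements by the size of their noise. Few of those with large noise can separate any given pair.

\begin{prop}\label{T:support}
If $|T|=q\geq1$, then $\E Z_T\lesssim\sqrt{mDq}+q$.
\end{prop}
\begin{proof}
Let $I_0=\{k:|\eta_k|\leq1\}$, and $I_j=\{k:2^{j-1}<|\eta_k|\leq2^j\}$ for $j\geq1$. Then
\[
\E|I_j|\leq m\min\{1,2^j/\sigma\}\lesssim2^jmD.
\]
Let $\mathcal{C}_j$ be the family of sets $\{k\in I_j:(g_k,\xi_k)\in W_{x,y}\}$ with $x,y\in\Sp^T$, and let $n_j$ be the largest size of a member. If $j\geq1$ and $k$ belongs to such a set, then $|\avg{g_k,x}|$ or $|\avg{g_k,y}|$ is at least $2^{j-1}$. Hence $n_j\leq8\cdot4^{-j}\|A_{I_j,T}\|^2$, where $A_{I_j,T}$ is the submatrix with rows $I_j$ and columns $T$. Given $\eta$, its squared operator norm has mean $\lesssim|I_j|+q$. Together with $n_0\leq|I_0|$, this shows
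\[
\E n_j\lesssim2^{-j}(mD+q),\qquad j\geq0.
\]

The wedges in question are symmetric differences of two homogeneous half-spaces in $q+1$ variables, so $VC(\mathcal{C}_j)\leq10(q+1)$; see \cite{Spencer}. By Haussler's bound \cite{Haussler}, for $0<t\leq\sqrt{|I_j|}$, the logarithm of the Euclidean $t$-packing number of the indicator vectors of $\mathcal{C}_j$ is
\[
\lesssim q\log(e|I_j|/t^2)\lesssim q\,(|I_j|/t^2)^{1/4}.
\]
Let $\chi_k$ be independent random signs. Since $\emptyset\in\mathcal{C}_j$, Dudley's entropy integral gives
\[
\E_\chi\max_{C\in\mathcal{C}_j}\Big|\sum_{k\in C}\chi_k\Big|\lesssim\sqrt q\int_0^{\sqrt{n_j}}\left(\frac{|I_j|}{t^2}\right)^{1/8}dt\lesssim\sqrt q\,|I_j|^{1/8}n_j^{3/8}.
\]
By symmetrization and H\"older's inequality,
\[
\E Z_T\lesssim\sqrt q\sum_{j\geq0}(\E|I_j|)^{1/8}(\E n_j)^{3/8}\lesssim\sqrt{q(mD+q)}\sum_{j\geq0}2^{-j/4}.\qedhere
\]
\end{proof}

Theorem~\ref{T:order} now follows quickly. Let $q=\min\{2s,n\}$, so that $Z\leq\max_{|T|=q}Z_T$, a maximum over at most $(en/s)^{2s}$ sets. By Theorem~\ref{T:bousquet} and Proposition~\ref{T:support}, $Z_T-\E Z_T\in\cB(v)$ with $v\lesssim mD+s$. Apply Lemma~\ref{T:three} with $u=\log(2/\varepsilon)+2s\log(en/s)$ and sum over $T$. With probability at least $1-\varepsilon$,
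\begin{equation}\label{E:order}
\delta_s\lesssim\sqrt{Du/m}+u/m.
\end{equation}
This gives $\delta_s\leq\delta$ when $m$ is a large enough multiple of $(D+\delta)\delta^{-2}u$.

\section{The RIP Constant of Gaussian 1-Bit Embeddings}\label{S:exact}

Here we prove Theorem~\ref{T:exact} and Corollary~\ref{T:threshold}. After analyzing $\Delta_\sigma$, we bound $\E Z$ from above and from below, and finish by concentration.

Several ingredients are borrowed. The upper bound uses the principle that a selection from $N$ options creates at most $\log N$ relative entropy; see \cite{RZ}, and \cite{MZ} for entropy bounds on projections of Gaussian data. The lower bound is a soft covering argument \cite{HV}, carried out with Jensen's inequality as in \cite{HK}. It selects one column from each of several groups, as in sparse superposition codes \cite{JB}. Entropy constraints indexed by subsets also govern the random energy model of Bolthausen--Kistler \cite{BK}.

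\subsection{The variational problem}
Let $\psi(u)=u\log u-u+1$. If $Q$ has density $\ell$ with respect to $P$, then $K_J=P\psi(\ell_J)$. The $K_J$ increase with $J$, so all are at most $2\cK(Q)$. The cost is convex and vanishes at $P$. Replacing $Q$ by $P+(Q-P)/t$ therefore shows
\begin{equation}\label{E:scale}
\Delta_\sigma(\kappa)\leq\Delta_\sigma(t\kappa)\leq t\Delta_\sigma(\kappa),\qquad t\geq1.
\end{equation}
If $h$ is a bounded function of $(\xi,(z_i)_{i\in J})$ with $Ph=0$, then Bennett's inequality and Lemma~\ref{T:three} give
\begin{equation}\label{E:dv}
Qh\leq\sqrt{2K_J\,Ph^2}+\tfrac13\|h\|_\infty K_J.
\end{equation}

The functions $h_i$ in \eqref{E:h} are orthogonal, are bounded by $2$, satisfy $(h_i)_\emptyset=0$, and sum to $f-f_\emptyset$. Hence
\[
V(a,b)\leq2\sum_iv_i=2P[f_\emptyset(1-f_\emptyset)],
\]
which gives $\Lambda(\sigma)\leq\min\{1,4D\}$. On the event $\{\sigma|\xi|\geq2\}$ we have $f_\emptyset\leq2P(z_0\geq2)<1/4$ for all $a,b$. Thus $\Lambda(\sigma)\leq1-\frac14P(\sigma|\xi|\geq2)$, which is less than one for $\sigma>0$.

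When $a=b=0$, we have $v_0=0$ and $v_1=v_2$, so the choice $t=1/2$ gives $V(0,0)=2\sum_iv_i$. Here $f_\emptyset\leq1/2$, because the two signs are independent and identically distributed given $\xi$. It follows that $V(0,0)\geq Pf=d^\sigma(e_1,e_2)\geq D/2$, by the triangle inequality through $e_1,e_2,-e_1$. Since $D_0=1$, all of \eqref{E:Lbounds} is proved.

For $u\in\R^4$, define the quadratic counterpart of the cost by
\[
\|u\|_*^2:=\max\left\{u_0^2+u_1^2,\ u_0^2+u_2^2,\ u_0^2+\tfrac12(u_1^2+u_2^2+u_3^2)\right\}.
\]
Note that $\sum_i|u_i|\leq2\sqrt2\,\|u\|_*$.

\begin{lm}\label{T:dual}
With $V=V(a,b)$, we have $\max_{\|u\|_*\leq1}\sum_iu_i\sqrt{v_i}=\sqrt V$.
\end{lm}
\begin{proof}
Let $\|u\|_*\leq1$ and $r=\sqrt{1-u_0^2}$. Then $u_3^2\leq(r^2-u_1^2)+(r^2-u_2^2)$, and both terms are nonnegative. So some $t\in[0,1]$ has $u_1^2+tu_3^2\leq r^2$ and $u_2^2+(1-t)u_3^2\leq r^2$. Write $\alpha_1=\sqrt{v_1+tv_3}$ and $\alpha_2=\sqrt{v_2+(1-t)v_3}$. By Cauchy--Schwarz,
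\[
\sum_iu_i\sqrt{v_i}\leq u_0\sqrt{v_0}+r(\alpha_1+\alpha_2)\leq\sqrt V.
\]
For the converse we may assume, by continuity, that all $v_i>0$. Take $t$ optimal in \eqref{E:Lambda}, put $r=(\alpha_1+\alpha_2)/\sqrt V$, and let
\[
u=\left(\sqrt{\tfrac{v_0}V},\ \tfrac{r\sqrt{v_1}}{\alpha_1},\ \tfrac{r\sqrt{v_2}}{\alpha_2},\ r\sqrt{v_3}\left(\tfrac t{\alpha_1}+\tfrac{1-t}{\alpha_2}\right)\right).
\]
Then $u_0^2+r^2=1$ and $u_1,u_2\leq r$, while convexity of the square gives $u_1^2+u_2^2+u_3^2\leq2r^2$. So $\|u\|_*\leq1$, and the sum equals $\sqrt V$.
\end{proof}

\begin{prop}\label{T:quad}
If $\beta:=(\kappa/D)^{1/4}\leq1/16$, then $\big|\Delta_\sigma(\kappa)-\sqrt{\Lambda(\sigma)\kappa}\big|\lesssim\beta\sqrt{D\kappa}$.
\end{prop}
\begin{proof}
Fix $a,b$, let $W=W(a,b)$, and put $\zeta=\beta^2D=\kappa/\beta^2$. The cost involves the four sets $J$ that contain $0$. Let $J^+=\{0,1,2,3\}$ if $J=\{0,1,2\}$, and $J^+=J$ for the other three. Then $(h_i)_J$ equals $h_i$ for $i\in J^+$ and vanishes otherwise.

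Let $Q$ be admissible with $\cK(Q)\leq\kappa$. Put $u_i=Qh_i/\sqrt{v_i+\zeta}$, and for one of these $J$ let
\[
S=\Big(\sum_{i\in J^+}u_i^2\Big)^{1/2},\qquad h=\sum_{i\in J^+}\frac{u_ih_i}{\sqrt{v_i+\zeta}}.
\]
Then $Qh=S^2$, $Ph^2\leq S^2$ and $|h|\leq4S/\sqrt\zeta$. Since $K_J\leq2\kappa$, inequality \eqref{E:dv} gives $S\leq(1+2\beta)\sqrt{2K_J}$. This holds for all four $J$, so $\|u\|_*\leq(1+2\beta)\sqrt{2\kappa}$. Admissibility gives $Qf_\emptyset=P(W)$, and Lemma~\ref{T:dual} yields
\[
|Q(W)-P(W)|\leq\sum_i|u_i|\big(\sqrt{v_i}+\sqrt\zeta\big)\leq(1+2\beta)\sqrt{2\kappa}\,\big(\sqrt V+3\beta\sqrt D\big).
\]

In the other direction, let $u$ be a maximizer in Lemma~\ref{T:dual} with nonnegative entries, and let $Q$ have density
\[
\ell=1+(1-8\beta)\sqrt{2\kappa}\sum_i\frac{u_ih_i}{\sqrt{v_i+\zeta}}.
\]
Then $|\ell-1|\leq8\beta$ and $\ell_\emptyset=1$, so $Q$ is admissible. For $|w|\leq8\beta$ we have $\psi(1+w)\leq w^2/(2-16\beta)$. Hence $K_J\leq\kappa\sum_{i\in J^+}u_i^2$, and so $\cK(Q)\leq\kappa$. Using $v/\sqrt{v+\zeta}\geq\sqrt v-\sqrt\zeta$, we get
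\[
Q(W)-P(W)=(1-8\beta)\sqrt{2\kappa}\sum_i\frac{u_iv_i}{\sqrt{v_i+\zeta}}\geq(1-8\beta)\sqrt{2\kappa}\,\big(\sqrt V-3\beta\sqrt D\big).
\]
Take the supremum over $a,b$ and recall that $V\leq2D$.
\end{proof}

Until the proof of Theorem~\ref{T:exact} is complete we work under its hypotheses, and implied constants may depend on the bound for $\kappa/D$. Put
\[
L:=s\log(n/s)=m\kappa,\qquad M:=\sqrt{mDL}.
\]
Then
\begin{equation}\label{E:sizes}
s=o(L),\qquad L\lesssim M\lesssim mD,\qquad m\Delta_\sigma(\kappa)\asymp M.
\end{equation}
In the last relation, the upper bound is \eqref{E:dv} with $h=\pm(f-Pf)$. The lower bound follows from Proposition~\ref{T:quad} and \eqref{E:Lbounds} when $\kappa/D$ is small, and then from monotonicity. Our goal is
\begin{equation}\label{E:goal}
\E Z=m\Delta_\sigma(\kappa)+o(M).
\end{equation}

\subsection{The upper bound}
Fix $r\in(0,1/2)$. Choose a set $\mathcal{M}\subset\Sp^{s-1}$ of at most $(3/r)^s$ points such that every point of $\Sp^{s-1}$ is at distance less than $r$ from it.

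A \textit{shape} is a triple $(j,p,p')$ with $0\leq j\leq s$ and $p,p'\in\mathcal{M}$. A \textit{placement} of this shape is a triple of disjoint sets $T_0,T_1,T_2\subset[n]$ of sizes $j,s-j,s-j$. It determines two signals. The signal $x$ carries the entries of $p$, first along $T_0$ and then along $T_1$, each set taken in increasing order. The signal $y$ carries those of $p'$ along $T_0$ and $T_2$.

\begin{lm}\label{T:shape}
Fix a shape and a sign $\pm$, and let $Y$ be the maximum of $\pm X(x,y)$ over all placements. Then $\E Y\leq m\Delta_\sigma(\kappa')$, where $\kappa'=s\log(2en/s)/m$.
\end{lm}
\begin{proof}
Append three independent standard Gaussian columns to $A$. Given a placement, let $u_0$ be the normalized restriction of $x$ to $T_0$, and put $a=\avg{x,u_0}$, $b=\avg{y,u_0}$. Let $u_1$ and $u_2$ be the normalizations of $x-au_0$ and $y-bu_0$. Whenever the vector defining $u_i$ is zero, use $u_i=e_{n+1+i}$ instead. These three vectors are orthonormal, and
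\begin{equation}\label{E:xy}
x=au_0+\sqrt{1-a^2}\,u_1,\qquad y=bu_0+\sqrt{1-b^2}\,u_2.
\end{equation}
The numbers $a,b$ depend only on the shape. The vector $u_0$ is determined by $T_0$, the vector $u_1$ by $T_1$, and $u_2$ by $(T_0,T_2)$. So $(u_i)_{i\in J}$ takes at most $N_J$ values, where
\[
N_0=\tbinom nj,\qquad N_{01}=N_{02}=\tbinom nj\tbinom n{s-j},\qquad N_{012}=\tbinom nj\tbinom n{s-j}^2.
\]

Now use the random placement that attains $Y$, with ties broken in a fixed order. Form the array with rows $(\xi_k,\avg{g_k,u_0},\avg{g_k,u_1},\avg{g_k,u_2})$, and let $Q$ be the average of the laws of its $m$ rows. Then $Q$ is admissible, and
\[
\E Y=\pm m\,[Q(W(a,b))-P(W(a,b))].
\]

For each deterministic placement the array is standard Gaussian. Consider the subarray formed by the noise column and the columns in $J$. By a union bound, its law is at most $N_J$ times Gaussian measure, so its relative entropy is at most $\log N_J$. Relative entropy with respect to a product measure dominates the sum of the relative entropies of the rows. By convexity, that sum is at least $mK_J(Q)$. Therefore
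\[
m\cK(Q)\leq\log\left[\tbinom nj\tbinom n{s-j}\right]\leq\log\tbinom{2n}s\leq m\kappa'.\qedhere
\]
\end{proof}

Since $\kappa'/\kappa\to1$, relations \eqref{E:scale} and \eqref{E:sizes} give $\E Y\leq m\Delta_\sigma(\kappa)+o(M)$. By Theorem~\ref{T:bousquet}, $Y-\E Y\in\cB(v)$ with $v\lesssim mD$. There are at most $2(s+1)(3/r)^{2s}=e^{o(L)}$ choices of shape and sign, so Lemma~\ref{T:three} shows
\begin{equation}\label{E:net}
\E\max Y\leq m\Delta_\sigma(\kappa)+o(M).
\end{equation}

It remains to control the rounding error. For $|T|=2s$, let $\Omega_T$ be the supremum of $|X(x,y)-X(x',y')|$ over $x,y,x',y'\in\Sp^T$ with $\|x-x'\|_2<r$ and $\|y-y'\|_2<r$. Given two sparse signals, enlarge their supports to size $s$ and round their coefficients to $\mathcal{M}$. The result is a placement of some shape, so
\[
Z\leq\max Y+\max_T\Omega_T.
\]
Proposition~\ref{T:support} gives $\E\Omega_T\leq2\E Z_T=o(M)$. Also $W_{x,y}\triangle W_{x',y'}\subset W_{x,x'}\cup W_{y,y'}$, which has measure at most $Dr$ by \eqref{E:lip}. Hence $\frac12(\Omega_T-\E\Omega_T)\in\cB(2mDr)$ eventually.

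The number of sets $T$ is eventually at most $e^{3L}$. Fix $t>0$ and take $\lambda=tL/M\lesssim t$ in Lemma~\ref{T:three}. Since $\phi(\lambda)\leq\lambda^2e^\lambda/2$,
\[
\tfrac12\E\max_T\Omega_T\leq o(M)+\frac{3L}\lambda+mDr\lambda e^\lambda\leq\left(o(1)+\frac3t+rte^{Ct}\right)M.
\]
Choosing $t$ large and then $r$ small makes this an arbitrarily small multiple of $M$. With \eqref{E:net}, this proves the upper bound in \eqref{E:goal}. In particular, Theorem~\ref{T:bousquet} applies to $Z$ with $v\lesssim mD$.

\subsection{The lower bound}
We will plant a nearly optimal $Q$ in a few columns of $A$, and show that doing so changes the law of $(A,\xi)$ by only $o(L)$ in relative entropy. First we make the density of $Q$ bounded above and below.

\begin{lm}\label{T:trunc}
For each $\tau\in(0,1)$ there is $R=R(\tau)$ with the following property. If $Q^\circ$ is admissible and $\cK(Q^\circ)\leq\kappa$, there is an admissible $Q$ whose density lies in $[\tau,R+1]$, with $\cK(Q)\leq(1-\tau/2)\kappa$, such that for every event $W$,
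\[
|Q(W)-P(W)|\geq(1-\tau)|Q^\circ(W)-P(W)|-\tau\kappa.
\]
\end{lm}
\begin{proof}
We first check that for $u\geq0$ and $0\leq u'\leq u+1$,
\begin{equation}\label{E:psi}
\psi((1-\tau)u'+\tau)\leq(1-\tau)\psi(u)+|u'-u|\log(1+1/\tau).
\end{equation}
For $u'=u$ this is convexity. The case $u'<u$ follows from it, since $\psi'\geq\log\tau$ on $[\tau,\infty)$. For $u'>u$, write the argument as $(1-\tau)u+\tau(1+w)$, where $w=(1-\tau)(u'-u)/\tau\leq1/\tau$. Then use convexity and $\psi(1+w)\leq w\log(1+w)$.

Let $\ell^\circ$ be the density of $Q^\circ$, let $R>e$, and put $\rho=(\ell^\circ-R)_+$. Since $\psi(u)\geq u(\log R-1)$ for $u\geq R$, we have $P\rho\leq2\kappa/(\log R-1)$. Choose $R$, depending only on $\tau$, so that this bound gives
\[
2P\rho\cdot\log(1+1/\tau)\leq\tau\kappa/2.
\]
Then also $2P\rho\leq\tau\kappa$. Set $\ell'=\ell^\circ-\rho+\rho_\emptyset$. Because $0\leq\rho_\emptyset\leq\ell^\circ_\emptyset=1$, we have
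\[
0\leq\ell'\leq R+1,\qquad\ell'_\emptyset=1,\qquad\ell'_J\leq\ell^\circ_J+1,\qquad P|\ell'_J-\ell^\circ_J|\leq2P\rho.
\]
Let $Q$ have density $(1-\tau)\ell'+\tau$. By \eqref{E:psi}, $K_J(Q)\leq(1-\tau)K_J(Q^\circ)+\tau\kappa/2$ for every $J$, which bounds the cost. The last claim follows from $P|\ell'-\ell^\circ|\leq\tau\kappa$.
\end{proof}

Fix $\tau\in(0,1)$ and apply the lemma to a near maximizer in Definition~\ref{D:Delta}. We obtain a model wedge $W=W(a,b)$ and an admissible $Q$, with density $\ell\in[\tau,R+1]$, such that
\begin{equation}\label{E:near}
\cK(Q)\leq(1-\tau/2)\kappa,\qquad|Q(W)-P(W)|\geq(1-\tau)^2\Delta_\sigma(\kappa)-\tau\kappa.
\end{equation}

Next we decide how many columns to spend on each $z_i$. Let $N=\lfloor n/(2s)\rfloor$, and set
\[
\alpha_0=K_0,\qquad\alpha_1=\alpha_2=\cK(Q)-K_0,\qquad s_i=\left\lfloor\frac{m\alpha_i}{\log N}\right\rfloor+1.
\]
Since $s\to\infty$ and $\log N\sim\log(n/s)$, eventually
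\begin{equation}\label{E:sparse}
s_0+s_1=s_0+s_2\leq(1-\tau/2)\frac L{\log N}+2\leq s.
\end{equation}
Put $q=s_0+s_1+s_2\leq2s$, and split $[q]$ into blocks $B_0,B_1,B_2$ of these sizes. For $w\in\R^q$ let $z_i(w)=s_i^{-1/2}\sum_{j\in B_i}w_j$, and define
\[
\hat\ell(\xi,w):=\ell(\xi,z_0(w),z_1(w),z_2(w)).
\]
This is a probability density with respect to standard Gaussian measure on $\R^{1+q}$. For $E\subset[q]$, let $\hat\ell_E$ be its Gaussian conditional expectation given $(\xi,(w_j)_{j\in E})$. Let $\hat K_E$ be the relative entropy of the corresponding marginal, so that $\hat K_E\leq K_{012}\leq2\kappa$.

\begin{lm}\label{T:subsets}
For every $E\subset[q]$, we have $m\hat K_E\leq|E|\log N$.
\end{lm}
\begin{proof}
The function $E\mapsto\hat K_E$ is supermodular. Indeed, $\hat K_{E\cup E'}+\hat K_{E\cap E'}-\hat K_E-\hat K_{E'}$ is the conditional mutual information of $w_{E\setminus E'}$ and $w_{E'\setminus E}$ given $(\xi,w_{E\cap E'})$, which is nonnegative. The same holds for $J\mapsto K_J$.

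It follows that the maximizers of $m\hat K_E-|E|\log N$ are closed under unions. The largest maximizer is then invariant under permutations within the blocks. So it equals $\bigcup_{i\in J}B_i$ for some $J$, and for this set $\hat K_E=K_J$. As $m\alpha_i\leq s_i\log N$, it suffices to show
\[
K_J\leq\sum_{i\in J}\alpha_i.
\]
If $0\in J$, this is immediate from the definitions of $\cK(Q)$ and the $\alpha_i$. If $0\notin J$, supermodularity and $K_\emptyset=0$ give $K_J\leq K_{J\cup\{0\}}-K_0$, and the previous case applies.
\end{proof}

Divide $qN\leq n$ of the columns of $A$ into $q$ groups of size $N$. Each $\omega\in[N]^q$ selects one column from every group. Write $g_{k,\omega}\in\R^q$ for the selected entries of row $k$, and let
\[
\cL(\omega):=\prod_{k=1}^m\hat\ell(\xi_k,g_{k,\omega}),\qquad\bar\cL:=N^{-q}\sum_\omega\cL(\omega).
\]
Let $\prb_\omega$ and $\bar\prb$ be the probabilities with densities $\cL(\omega)$ and $\bar\cL$ with respect to $\prb$.

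Given $\omega$, let $u_i$ be the normalized indicator vector of the columns selected from the groups in $B_i$. Define $x,y$ by \eqref{E:xy}. They belong to $\Sp_s^{n-1}$ by \eqref{E:sparse}, and $d^\sigma(x,y)=P(W)$. Under $\prb_\omega$, each measurement separates them with probability $Q(W)$. Averaging over $\omega$, we find
\begin{equation}\label{E:planted}
\bar\E Z\geq m\,|Q(W)-P(W)|.
\end{equation}

\begin{prop}\label{T:cover}
$\KL(\bar\prb\|\prb)\leq C_\tau\big(\sqrt{Ls}+s\big)=o(L)$.
\end{prop}
\begin{proof}
Fix $\omega$. By symmetry, $\KL(\bar\prb\|\prb)=\E_\omega\log\bar\cL$. Under $\prb_\omega$, condition on the noise and the selected columns. The other columns are still independent and standard Gaussian. If $\omega'$ agrees with $\omega$ exactly on $E\subset[q]$, the conditional mean of $\cL(\omega')$ is therefore
\[
\cL_E:=\prod_{k=1}^m\hat\ell_E(\xi_k,g_{k,\omega}).
\]
The proportion of such $\omega'$ is at most $N^{-|E|}$. Jensen's inequality and Lemma~\ref{T:subsets} give
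\[
\KL(\bar\prb\|\prb)\leq\E_\omega\log\sum_EN^{-|E|}\cL_E\leq q\log2+\E_\omega\max_E\big(\log\cL_E-m\hat K_E\big).
\]
Under $\prb_\omega$, the variable $\log\cL_E$ is a sum of $m$ independent and identically distributed terms, with mean $\hat K_E$ and absolute value at most $C_\tau$. On $[\tau,R+1]$ we have $u\log^2u\leq C_\tau\psi(u)$, so each term has second moment at most $C_\tau\hat K_E\leq2C_\tau\kappa$. There are $2^q$ sets $E$. By Bennett's inequality and Lemma~\ref{T:three}, the expected maximum is at most $C'_\tau(\sqrt{m\kappa q}+q)$.
\end{proof}

Recall that $Z-\E Z\in\cB(v)$ with $v\lesssim mD$. The last part of Lemma~\ref{T:three} and Proposition~\ref{T:cover} show that $\bar\E Z\leq\E Z+o(M)$. By \eqref{E:near} and \eqref{E:planted},
\[
\E Z\geq(1-\tau)^2m\Delta_\sigma(\kappa)-\tau L-o(M).
\]
Since $\tau$ is arbitrary, \eqref{E:sizes} gives the lower bound in \eqref{E:goal}.

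Finally, apply the tail bound of Theorem~\ref{T:bousquet} to $Z$, with $t=\theta m\Delta_\sigma(\kappa)/2\asymp\theta M$. The exponent is $\gtrsim\theta^2M^2/(mD)=\theta^2L$, and Theorem~\ref{T:exact} is proved.

\subsection{The threshold}
We deduce Corollary~\ref{T:threshold}, having already proved \eqref{E:Lbounds}. Passing to subsequences, we may assume that $\kappa/D$ either tends to zero or is bounded below. In the first case, Theorem~\ref{T:exact} and Proposition~\ref{T:quad} show that, in probability,
\[
\delta_s=(1+o(1))\sqrt{\Lambda(\sigma)\kappa}=(1+o(1))\,\delta\sqrt{m_*/m}.
\]
Both assertions follow.

The second case cannot occur when $m\geq m_*$, since then $\kappa/D\leq(\delta/D)^2\to0$. So in that case we must show that the probability $p$ of the RIP tends to zero. Let $j=\lceil\kappa/D\rceil$, which has the order of $\kappa/D$, and stack $j$ independent copies of $(A,\eta)$. If every copy has the RIP, so does the stack. The stack has $\kappa/j$ of order $D$, so by Theorem~\ref{T:exact} its RIP constant has order $D$, except with probability $e^{-cL}$. Since $\delta=o(D)$, we get $p^j\leq e^{-cL}$, that is, $p\leq e^{-c'mD}$.

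Some pair of sparse signals is at distance $3\delta/2$, and the RIP puts its Hamming distance in $[\delta/2,5\delta/2]$. Thus $p=0$ unless $m\geq2/(5\delta)$. In either event $p\leq e^{-2c'D/(5\delta)}\to0$.

\section{The Noisy RIP with an Arbitrary Sensing Matrix}\label{S:any}

We now prove Theorem~\ref{T:any}, writing $\Phi=\Phi_A^\eta$. The only randomness we use is that of the signs of the noise. We need three facts about independent random signs $\chi_k$.
\begin{enumerate}
\item[(a)] (Lata\l a--Oleszkiewicz \cite{LO}.) If $Y=\|\sum_k\chi_ka_k\|$ for vectors $a_k$ in a normed space, then $\E Y^2\leq2(\E Y)^2$.
\item[(b)] (Talagrand's Sudakov minoration \cite{Tal}.) If $w^1,\dots,w^N\in[-1,1]^m$ are at mutual Euclidean distance at least $r$, then $\E\max_i\avg{\chi,w^i}\gtrsim\min\{r\sqrt{\log N},r^2\}$.
\item[(c)] (See \cite{MS}.) There is $c_0>0$ such that $\prb(\chi_1+\dots+\chi_\nu>t)\geq c_0e^{-t^2/(c_0\nu)}$ for $\nu\geq1$ and $0\leq t\leq c_0\nu$.
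\end{enumerate}

\subsection{Measurements that overcome the noise}
In the geodesic metric, every point lies on a shortest path between any two antipodes. Noise makes the corresponding triangle inequality strict.

\begin{lm}\label{T:gap}
If $x,y$ are unit vectors with $|\avg{x,y}|\leq1/2$, then $d^\sigma(x,y)+d^\sigma(x,-y)-D\geq\gamma/5$.
\end{lm}
\begin{proof}
Differentiating \eqref{E:dsigma} in $\avg{x,y}$, we see that $\pi$ times the left side equals
\[
\int_{|\avg{x,y}|}^1\left(\frac1{\sqrt{(1-t)(1+t+2\sigma^2)}}-\frac1{\sqrt{(1+t)(1-t+2\sigma^2)}}\right)dt.
\]
The integrand is nonnegative. Put $w=1-t$ and keep only $w\leq w_0:=\sigma^2/(2+2\sigma^2)<1/2$. The integral is then at least
\[
\int_0^{w_0}\left(\frac1{\sqrt{2w(1+\sigma^2)}}-\frac1{\sqrt2\,\sigma}\right)dw=\left(1-\frac1{2\sqrt2}\right)\gamma\geq\frac{\pi\gamma}5.\qedhere
\]
\end{proof}

Fix a finite set $\cP\subset\Sp_s^{n-1}$ with $|\avg{x,y}|\leq1/2$ for distinct members and with $\log|\cP|\gtrsim s\log(en/s)$. Such a set exists by \cite[Lemma 10.12]{FR}, which provides at least $(n/(4q))^{q/2}$ subsets of $[n]$ of size $q<n$ whose pairwise intersections are smaller than $q/2$. For $n\geq8$, take their normalized indicators with $q=\min\{s,\lfloor n/8\rfloor\}$. For $n<8$, take $\{e_1,e_2\}$.

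Let $a_k$ be the rows of $A$ and $\chi_k=\sgn(\eta_k)$. Let $G$ be the event that the RIP inequality holds for all pairs from $\cP\cup(-\cP)$. Almost surely $|\avg{a_k,x}|\neq|\eta_k|\neq0$ for all $k$ and all $x\in\cP$. By Fubini's theorem, we can fix $A$ and the $|\eta_k|$ with this property so that $G$ has probability at least $1-\varepsilon$ over the signs $\chi_k$. Define
\[
N_x:=\{k:|\avg{a_k,x}|>|\eta_k|\}.
\]
These sets are now deterministic. The $k$th bit of $\Phi(\pm x)$ is $\pm\sgn\avg{a_k,x}$ if $k\in N_x$, and is $\chi_k$ otherwise. Checking one coordinate at a time gives the identity
\[
\frac{|N_x\triangle N_y|}m=\sum_{x'=\pm x,\ y'=\pm y}\dH(\Phi x',\Phi y')-\dH(\Phi x,\Phi(-x))-\dH(\Phi y,\Phi(-y)).
\]
Evaluate it at any point of $G$. By Lemma~\ref{T:gap}, if $\delta\leq\gamma/30$, then distinct $x,y\in\cP$ satisfy
\begin{equation}\label{E:sep}
|N_x\triangle N_y|\geq(2\gamma/5-6\delta)m\geq\gamma m/5.
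\end{equation}

\subsection{Fluctuations caused by the noise}
Fix $z\in\cP$, and for $x\in\cP$ consider
\[
S(x):=m\left[\dH(\Phi(-x),\Phi(-z))-\dH(\Phi x,\Phi z)\right].
\]
Since $d^\sigma(-x,-z)=d^\sigma(x,z)$, on $G$ we have $|S(x)|\leq2\delta m$ for all $x\in\cP$.

A coordinate $k\in N_x\setminus N_z$ contributes $\chi_k\sgn\avg{a_k,x}$ to $S(x)$. A coordinate $k\in N_z\setminus N_x$ contributes $\chi_k\sgn\avg{a_k,z}$, and the others contribute nothing. So $S(x)=\avg{\chi,w^x}$ for a deterministic $w^x\in\{0,\pm1\}^m$ with support $N_x\triangle N_z$. The supports of $w^x$ and $w^y$ have symmetric difference $N_x\triangle N_y$. By \eqref{E:sep},
\[
\|w^x-w^y\|_2^2\geq\gamma m/5\qquad\text{for }x\neq y.
\]

Let $Y=\max_{x\in\cP}|S(x)|$. By (a) and the Paley--Zygmund inequality, $\prb(Y>\E Y/4)\geq9/32$. On the other hand $\prb(Y>2\delta m)\leq\varepsilon\leq1/4$. Hence $\E Y\leq8\delta m$, and (b) gives
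\[
\delta m\gtrsim\min\left\{\sqrt{\gamma m\log|\cP|},\ \gamma m\right\}.
\]
If $\delta\leq c\gamma$ with $c$ small enough, the minimum cannot be the second term. Therefore
\begin{equation}\label{E:first}
\delta^2m/\gamma\gtrsim s\log(en/s)\geq1.
\end{equation}

For the dependence on $\varepsilon$, take one $x\neq z$ in $\cP$. Then $S(x)$ is a sum of $\nu\geq\gamma m/5$ independent signs, and $2\delta m\leq c_0\nu$ if $c$ is small enough. By (c),
\[
\varepsilon\geq\prb(S(x)>2\delta m)\geq c_0\exp\left(-\frac{20\,\delta^2m}{c_0\gamma}\right).
\]
Thus $\log(2/\varepsilon)\lesssim1+\delta^2m/\gamma$. Combined with \eqref{E:first}, this proves Theorem~\ref{T:any}.

\end{document}
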